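\documentclass[12pt]{amsart}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newcommand{\concept}[1]{\textbf{#1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\id}{\textnormal{id}}
\newcommand{\cl}[1]{\textnormal{cl}(#1)}
\newcommand{\vol}{\textnormal{vol}}

\newtheorem{Th}{Theorem}
\newtheorem{Co}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}

\title{Autoencoding by Stretching One Chart: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent
Kvalheim and Sontag showed that a compact connected data manifold of dimension $m$ can be autoencoded through $\R^m$ without error on each member of a nested sequence of contractible open sets, which together fill almost all of the manifold and almost all of its boundary. Their proof rests on Morse theory. We give a short proof of the full theorem by stretching a single chart, using flows supported in coordinate balls and Fatou's lemma. The argument applies to every finite Borel measure on the data manifold.
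\end{abstract}

\maketitle

\centerline{{\sc keywords:} autoencoders, manifolds with boundary, engulfing, differential topology}

\section{Introduction}

An autoencoder for data on a manifold $M\subset\R^n$ consists of an encoder $E\colon\R^n\to\R^\ell$ and a decoder $D\colon\R^\ell\to\R^n$, chosen so that $D(E(x))$ reproduces $x\in M$. When $\ell=\dim M$, the topology of $M$ usually prevents exact reproduction at every point. Kvalheim and Sontag \cite[Thm~3]{KS25} proved that the failure can be confined to an arbitrarily small part of $M$ and of $\partial M$, while reproduction is exact on a contractible set containing any prescribed finite sample. Their results on autoencoding dynamical systems are derived from this theorem. Contractibility is a substantial part of the statement, since a disconnected good set is easily obtained by cutting $M$ into small pieces \cite[Rem.~3]{KS24}.

The proof in \cite{KS25} continues the proofs of \cite[Lem.~1, 2]{KS24}. It starts from a Morse function that has just one local minimum and is maximal on the boundary \cite{KR90}. Stable manifold theory \cite{Paj06} shows that the complement of the basin of this minimum has measure zero, Wilson's theorem on basins of attraction \cite{Wil67} supplies the encoder, and multiple transitivity \cite{MV94} and isotopy extension move the exceptional set off the sample. A further flow, on an enlargement of $M$, produces the nested sets. If $\partial M=\varnothing$, the exceptional set can instead be obtained from the structure theorem for the Riemannian cut locus \cite[Lem.~III.4.4]{Sak96}, as noted in \cite[Rem.~5]{KS24}. Both routes construct an exceptional set and then use its geometry to show that it is small.

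The proof given here never examines the exceptional set, and it uses none of the results just listed. Suppose that a coordinate ball $B$ meets an open set $A$. There is a flow that fixes everything outside $B$ and draws all of $B$ toward a point of $A$. Every point of $A\cup B$ eventually stays in $A$, so the backward flow stretches $A$ over nearly all the mass of $A\cup B$, whatever the measure. By connectedness, finitely many such steps stretch one chart over nearly all the mass of $M$. Since the measure is arbitrary, the volume of $M$, the volume of $\partial M$, and the sample are treated at once by adding three measures together.

The idea of enlarging a cell by successive homeomorphisms is classical. It goes back to Brown \cite{Bro62} and to Doyle and Hocking \cite{DH62}, who obtained dense open cells in topological manifolds. Measure-theoretic versions of Brown's theorem, in the topological category, are obtained with the methods of Oxtoby and Ulam \cite{OU41}; see \cite{AP00}. Our connectedness argument is modeled on the usual proof of the homogeneity lemma \cite[\S4]{Mil65}, and the possibility of concentrating any measure near a point by a group action is known as strong proximality \cite{Gla76}. The contribution of this paper is a short smooth argument in this tradition that keeps earlier stages fixed, captures the boundary, and so yields all of \cite[Thm~3]{KS25}.

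\section{Capabilities}\label{sec:results}

Manifolds are smooth and second countable, and may have boundary. We fix a connected, smoothly embedded submanifold $M\subset\R^n$ of dimension $m$, and write $\N=\{1,2,\ldots\}$. A subset of a manifold has \concept{full measure} if its complement is Lebesgue null in every chart, or equivalently has zero volume for a Riemannian metric. A set $A\subset\R^m$ is \concept{star-shaped} if it is nonempty and $tA\subset A$ for all $t\in[0,1]$. Such a set is contractible, and its closure is again star-shaped.

\subsection{Static autoencoders}

The following is \cite[Thm~3]{KS25}, apart from its last sentence, which the proof in section~\ref{sec:proofs} gives at no extra cost.

\begin{restatable}{Th}{ThmMain}\label{th:main}
Let $M$ be compact, let $\ell=m$, and let $S\subset M$ be finite. Then $M$ has relatively open subsets
\[
U_1\subset\cl{U_1}\subset U_2\subset\cl{U_2}\subset\cdots
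\]
with the following properties:
\begin{itemize}
\item $\bigcup_i U_i$ has full measure in $M$, and $\partial M\cap\bigcup_i U_i$ has full measure in $\partial M$;
\item every $U_i$ contains $S$, and both $U_i$ and $\cl{U_i}$ are contractible;
\item for every $i$, some smooth $E_i\colon\R^n\to\R^\ell$ and $D_i\colon\R^\ell\to\R^n$ satisfy $D_i\circ E_i|_{U_i}=\id_{U_i}$.
\end{itemize}
When $\partial M=\varnothing$, every $\cl{U_i}$ is a smoothly embedded closed $m$-disc. Given any finite Borel measure $\nu$ on $M$, with or without boundary, one can also arrange that $\nu(M\setminus U_i)<1/i$ for all $i$.
\end{restatable}

The last sentence removes the hypothesis of absolute continuity from \cite[Cor.~1]{KS25}. The deduction is the one credited to Batson in \cite[Rem.~8]{KS24}.

\begin{Co}\label{co:lp}
Let $M$ be compact, let $\ell=m$, and let $\nu$ be a finite Borel measure on $M$. Given $\varepsilon,p>0$, some smooth $E\colon\R^n\to\R^\ell$ and $D\colon\R^\ell\to\R^n$ satisfy
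\[
\int_M\|D(E(x))-x\|^p\,d\nu(x)<\varepsilon.
\]
\end{Co}

\begin{proof}
Fix a bounded smooth map $\chi\colon\R^n\to\R^n$ that is the identity on $M$, and take $E=E_i$ and $D=\chi\circ D_i$. The integrand vanishes on $U_i$ and is bounded independently of $i$, so the integral tends to zero as $i\to\infty$.
\end{proof}

\subsection{Dynamic autoencoders}

In \cite[Rem.~1, 2]{KS25}, finitely many iterates of a map $F$ are autoencoded off a set of small measure, provided that $F$ restricts to a diffeomorphism of $M$. That proviso can also be dropped.

\begin{Co}\label{co:dynamics}
Let $M$, $\ell$, $\nu$ be as in Corollary~\ref{co:lp}, and let $F\colon\R^n\to\R^n$ be a $C^k$ map, $0\leq k\leq\infty$, with $F(M)\subset M$. Given $\varepsilon>0$ and $T\in\N$, there are smooth $E\colon\R^n\to\R^\ell$, $D\colon\R^\ell\to\R^n$ and a $C^k$ map $G\colon\R^\ell\to\R^\ell$ such that
\[
D\circ G^{\circ j}\circ E(x)=F^{\circ j}(x),\qquad j=0,\ldots,T,
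\]
for all $x\in M$ outside a set of $\nu$-measure less than $\varepsilon$.
\end{Co}

\begin{proof}
Apply Theorem~\ref{th:main} to the measure $\sum_{j=0}^T(F^{\circ j}|_M)_*\nu$. Choose $i>1/\varepsilon$, and put $E=E_i$, $D=D_i$, and $G=E\circ F\circ D$. For $x$ outside a set of $\nu$-measure less than $\varepsilon$, the points $x,F(x),\ldots,F^{\circ T}(x)$ all lie in $U_i$. For such $x$, induction gives $G^{\circ j}(E(x))=E(F^{\circ j}(x))$ for $j\leq T$. Now apply $D$.
\end{proof}

\section{Proof of Theorem~\ref{th:main}}\label{sec:proofs}

The case $m=0$ is trivial, so assume $m\geq1$. We use three textbook facts.
\begin{itemize}
\item \emph{Flows.} A compactly supported smooth vector field that is tangent to the boundary generates a flow of diffeomorphisms $\Phi^t$, $t\in\R$ \cite[Thm~9.16, 9.34]{Lee13}.
\item \emph{Collars.} Some open neighborhood of $\partial M$ in $M$ is diffeomorphic to $\partial M\times[0,2)$, with $\partial M$ corresponding to $\partial M\times\{0\}$ \cite[Thm~9.25]{Lee13}.
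\item \emph{Extension.} A smooth map from an embedded submanifold $Q\subset\R^a$ to $\R^b$ agrees, on any given compact subset of $Q$, with a smooth map $\R^a\to\R^b$. (Extend locally in slice charts and apply \cite[Lem.~2.26]{Lee13}.)
\end{itemize}

The first lemma does the stretching.

\begin{Lem}\label{lem:stretch}
Let $N$ be a connected $m$-manifold and let $K\subset W\subset N$, where $K$ is closed in $N$ and $W$ is a nonempty open set meeting every component of $\partial N$. For any finite Borel measure $\mu$ on $N$ and any $\varepsilon>0$, there is a diffeomorphism $h$ of $N$ such that
\[
h|_K=\id_K\qquad\text{and}\qquad\mu(N\setminus h(W))<\varepsilon.
\]
\end{Lem}

\begin{proof}
For open $A\subset N$, let $\sigma(A)$ be the supremum of $\mu(h(A))$ over all diffeomorphisms $h$ of $N$ that fix $K$ pointwise. We must show that $\sigma(W)=\mu(N)$.

By a \concept{ball}, respectively a \concept{half-ball}, we mean the set $B=\{\|x\|<1\}$ in a chart whose domain misses $K$ and whose image is $\R^m$, respectively $\{x\in\R^m\colon x_m\geq0\}$. Outside $K$, every interior point lies in a ball and every boundary point lies in a half-ball. An \concept{anchor} of a ball is any of its points, and an anchor of a half-ball is any of its points on $\partial N$. A \concept{move} replaces an open set $A$ by $A\cup B$, where $B$ is a ball or half-ball with an anchor $c\in A$.

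\smallskip
\textbf{Step 1 (moves do not change $\sigma$).} Let $\beta\colon\R^m\to[0,\infty)$ be smooth, and positive exactly where $\|x\|<1$. In the chart of $B$, consider the vector field
\[
X(x)=\beta(x)(c-x),
\]
and extend it by zero to $N$. It has compact support, and it is tangent to $\partial N$ because $c$ is an anchor. Its flow $\Phi^t$ fixes every point outside $B$, and in particular every point of $K$. A point $x\in B$ travels along the segment $[x,c]$, on which $\beta$ has a positive minimum, so it converges to $c\in A$. Thus every point of $A\cup B$ belongs to $\Phi^{-k}(A)$ for all large $k\in\N$. For any diffeomorphism $h$ fixing $K$ pointwise, Fatou's lemma gives
\[
\mu\big(h(A\cup B)\big)\leq\liminf_{k\to\infty}\mu\big(h\circ\Phi^{-k}(A)\big)\leq\sigma(A).
\]
Hence $\sigma(A\cup B)=\sigma(A)$.

\smallskip
\textbf{Step 2 (moves exhaust $N$).} Call a set \concept{reachable} if it arises from $W$ by finitely many moves, and let $O\supset W\supset K$ be the union of all reachable sets. Then $O$ is open, and it contains every ball or half-ball that has an anchor in $O$. A half-ball containing a point of $\partial N\setminus O$ therefore misses $O\cap\partial N$. So $O\cap\partial N$ is open and closed in $\partial N$, and since it meets every component, $\partial N\subset O$. Any point of $N\setminus O$ now lies in a ball, and this ball misses $O$. So $O$ is open and closed in $N$, and $O=N$.

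The union of two reachable sets is reachable: perform one list of moves after the other. By second countability, $N$ is thus an increasing union of reachable sets $A_1\subset A_2\subset\cdots$. Step~1 gives $\sigma(W)=\sigma(A_k)\geq\mu(A_k)$, and $\mu(A_k)\to\mu(N)$.
\end{proof}

The second lemma provides the chart to be stretched. It is needed only when there is a boundary, every component of which the chart must meet.

\begin{Lem}\label{lem:chart}
Let $M$ be compact. There are an $m$-dimensional submanifold $P\subset\R^m$ that is closed as a subset, a diffeomorphism $\psi$ from $P$ onto an open subset of $M$, and $R>1$ with the following property. For $1<r<R$, the set $P\cap\{\|x\|<r\}$ is star-shaped and its image under $\psi$ meets every component of $\partial M$. If $\partial M=\varnothing$, one can take $P=\R^m$.
\end{Lem}

\begin{proof}
If $\partial M=\varnothing$, use any chart with image $\R^m$. Otherwise, fix a collar $\partial M\times[0,2)$, let $\Gamma_1,\ldots,\Gamma_k$ be the components of $\partial M$, and pick points $q_j\in\Gamma_j\times\{1\}$. Apply Lemma~\ref{lem:stretch} to the connected manifold $N=M\setminus\partial M$, with $K=\varnothing$, $W$ diffeomorphic to $\R^m$, $\mu=\sum_j\delta_{q_j}$, and $\varepsilon=1$. This gives a diffeomorphism $\varphi$ from $\R^m$ onto an open subset of $N$ containing every $q_j$. After rescaling $\R^m$, all the $q_j$ lie in $\varphi(\Delta)$, where $\Delta$ is the closed unit disc.

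We trim each collar until the boundary touches this disc. Let $t_j\in(0,1]$ be the least value of the collar coordinate on the nonempty compact set $\varphi(\Delta)\cap(\Gamma_j\times[0,1])$, and put
\[
M'=M\setminus\bigcup_j\big(\Gamma_j\times[0,t_j)\big).
\]
Then $\varphi(\Delta)$ lies in $M'$ and meets each of its boundary components $\Gamma_j\times\{t_j\}$. Diffeomorphisms $[t_j,2)\to[0,2)$ that are the identity on $[3/2,2)$ define a diffeomorphism $\theta\colon M'\to M$. Set
\[
P=\varphi^{-1}(M'),\qquad\psi=\theta\circ\varphi|_P.
\]
Then $P$ is a closed subset of $\R^m$ with smooth boundary, $\psi$ is a diffeomorphism onto an open subset of $M$, $\Delta\subset P$, and $\psi(\Delta)$ meets every $\Gamma_j$.

It remains to choose $R$. Let $\eta$ be the outward unit normal along $\partial P$. Since $\Delta\subset P$, any $y\in\Delta\cap\partial P$ is a point where the unit sphere is tangent to $\partial P$ from the inside, so $\eta(y)=y$. The closed set
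\[
Z=\{y\in\partial P\colon\langle\eta(y),y\rangle\leq0\}
\]
therefore misses $\Delta$, and hence misses $\{\|y\|<R\}$ for some $R>1$. If a ray from the origin leaves $P$ and later returns, then it arrives at its first point of return from outside $P$, so that point belongs to $Z$. No ray can thus return at a distance less than $R$ from the origin. This says that $P\cap\{\|x\|<r\}$ is star-shaped for $1<r<R$.
\end{proof}

We can now prove the theorem, whose statement we recall.

\ThmMain*

\begin{proof}
Let $\vol_M$ and $\vol_{\partial M}$ be the Riemannian volume measures induced by $\R^n$; the second is counting measure if $m=1$. Taking $\nu=0$ if no $\nu$ is given, define a finite Borel measure on $M$ by
\[
\mu=\vol_M+\vol_{\partial M}+\sum_{s\in S}\delta_s+\nu.
\]
Take $P$, $\psi$, $R$ from Lemma~\ref{lem:chart}, choose $1<r_0<r_1<\cdots<R$, and put $P_i=P\cap\{\|x\|<r_i\}$. Each $\cl{P_i}$ is a compact subset of $P_{i+1}$.

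Starting from $\psi_0=\psi$, we define maps $\psi_i\colon P\to M$, each of which is $\psi$ followed by a diffeomorphism of $M$. Given $\psi_{i-1}$, let
\[
K=\psi_{i-1}(\cl{P_{i-1}}),\qquad W=\psi_{i-1}(P_i).
\]
Diffeomorphisms of $M$ permute the components of $\partial M$, so the open set $W$ meets all of them. Let $h$ be given by Lemma~\ref{lem:stretch} with $N=M$ and $\varepsilon=1/i$, and set $\psi_i=h\circ\psi_{i-1}$ and $U_i=\psi_i(P_i)=h(W)$. Then $U_i$ is open in $M$, and
\begin{equation}\label{eq:small}
\mu(M\setminus U_i)<1/i.
\end{equation}
By compactness, $\cl{U_i}=\psi_i(\cl{P_i})$. For $i\geq2$ we get $\cl{U_{i-1}}=K=h(K)\subset U_i$, so the sets are nested as required.

By \eqref{eq:small}, the complement of $\bigcup_iU_i$ is null for both $\vol_M$ and $\vol_{\partial M}$, and $\nu(M\setminus U_i)<1/i$. Each point of $S$ has $\mu$-measure at least $1$, so \eqref{eq:small} also gives $S\subset U_i$.

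The map $\psi_i$ identifies $U_i$ and $\cl{U_i}$ with the star-shaped sets $P_i$ and $\cl{P_i}$, so both are contractible. If $\partial M=\varnothing$, then $P=\R^m$ and $\cl{P_i}$ is a round closed disc.

Finally, choose a smooth $E_i\colon\R^n\to\R^m$ agreeing with $\psi_i^{-1}$ on $\cl{U_i}$, and a smooth $D_i\colon\R^m\to\R^n$ agreeing with $\psi_i$ on $\cl{P_i}$. Then $D_i(E_i(x))=x$ for all $x\in U_i$.
\end{proof}

\begin{Rem}
Since $\psi_{i+1}=\psi_i$ on $P_i$, these maps fit together into a diffeomorphism from the star-shaped set $\bigcup_iP_i$ onto $\bigcup_iU_i$. The closed set $M\setminus\bigcup_iU_i$ therefore has all the properties asserted in \cite[Lem.~1, 2]{KS24}. Those lemmas, from which the earlier proof starts, are here a by-product.
\end{Rem}

\section{Two simple examples}

\subsection{Stretching an arc}

Let $N=\R/2\pi\mathbb{Z}$, $K=\varnothing$, and $W=(-1,1)$. A single move reaches $N$: add the arc $B=(\frac12,2\pi-\frac12)$, with anchor $c=\frac34$. The complement of the stretched arc $\Phi^{-k}(W)$ is $\Phi^{-k}([1,2\pi-1])$. For any small $\delta>0$, this set eventually lies in the open arc $(2\pi-\frac12-\delta,\,2\pi-\frac12)$. These open arcs decrease to the empty set as $\delta\to0$, so their measure tends to zero even if $\mu$ has an atom at $2\pi-\frac12$. This illustrates why Lemma~\ref{lem:stretch} needs no regularity of $\mu$.

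\subsection{A chart for a pair of pants}

Let $M\subset\R^2$ be the closed disc of radius $6$ about $(0,5)$, with the open discs of radius $\frac12$ about $(\pm\frac32,0)$ removed. The unit disc lies in $M$ and touches the three boundary circles, at $(0,-1)$ and $(\pm1,0)$. The quantity $\langle\eta(y),y\rangle$ is positive on the outer circle and equals $2-\|y\|^2$ on the inner ones. So Lemma~\ref{lem:chart} holds with $P=M$, $\psi=\id_M$, and $R=\sqrt2$. Simply increasing the radius would not prove Theorem~\ref{th:main}, because $M\cap\{\|x\|<r\}$ surrounds the holes once $r>2$. The proof keeps $r<\sqrt2$ and gains measure by diffeomorphisms, which preserve contractibility.

\section{Conclusions and Discussion}

The argument separates the topology of the good sets from their size. Their topology is settled once, in a star-shaped chart that meets every boundary component and may have very little volume. Their size comes from Lemma~\ref{lem:stretch}, whose only global input is connectedness. When $\partial M=\varnothing$, that lemma and the final induction are the entire proof.

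The Morse-theoretic construction does give information beyond the statement of the theorem: its exceptional set is a finite union of submanifolds of positive codimension. We obtain no such description. On the other hand, the present construction accommodates singular data distributions, and each encoded set $E_i(U_i)=P_i$ is star-shaped, so any two of its latent codes are joined by two line segments whose decoded images stay in $U_i$. The flow times in Lemma~\ref{lem:stretch} are not estimated. It would be useful to bound them, and with them the Lipschitz constants of $E_i$ and $D_i$, in terms of the geometry of $M$ and the data distribution.

\end{document}
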